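\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\Rad}{\mathfrak R_n}
\newcommand{\dF}{\delta_{n,\mathcal F}}
\newcommand{\dG}{\delta_{n,\mathcal G}}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rad}{rad}

\title{Empirical Risk Minimization with In-Sample Nuisances:\\ Sharp Rates beyond Product-Structured Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For product-structured losses and smooth target classes, \citet{guide} gives oracle rates for empirical risk minimization (ERM) without sample splitting when the nuisance critical radius $\delta$ and the nuisance error are $O(n^{-1/4})$. We determine how far this extends. Assume bounded classes, a curved population risk, and a convex target class with $L^2$-to-$L^\infty$ exponent $\alpha$. Suppose the loss is Lipschitz and its nuisance derivative is $q$-H\"older in the prediction. Then reusing the sample for a nuisance fit with error $O(\delta)$ adds at most $O(\delta^{4/(2-q\alpha)})$ to the squared error bound. This order is attained on Sobolev balls for every $q\in[0,1]$, whenever it exceeds the oracle rate. On these balls the $n^{-1/4}$ condition therefore suffices at $q=1$ and at no smaller $q$.

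For the absolute loss with a bounded conditional density, and target classes containing an interval of constants, we also find the worst-case error for each convex nuisance class, up to logarithms, whenever it exceeds the oracle rate. For $s$-H\"older nuisances in dimension $d>s$ its order is exactly $n^{-s/(s+d)}$, so Donsker classes can fail. In all our lower bounds the nuisance is a least-squares fit in a correctly specified regression of an auxiliary response, and sample splitting attains the oracle rate.
\end{abstract}

\tableofcontents

\section{Introduction}

Many estimators first fit a nuisance function $\hat g$ in a class $\G$ and then compute
\[
\hat f_n\in\arg\min_{f\in\F}P_n\ell_{\hat g}(\cdot,f).
\]
If the two stages use independent samples, the statistical error of the second is controlled by the critical radius $\dF$ of $\F$, which we call the \emph{oracle rate}. If they share a sample, an extra term appears. Theorem~9 of \citet{guide}, hereafter \emph{the guide}, bounds the squared error by
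\begin{equation}\label{eq:guide}
\dF^2+\{\dG^2+\dG\,\varepsilon\}^{4\beta/(2\beta+1)}.
\end{equation}
Here $\dG$ is the critical radius of $\G$, $\varepsilon$ is the nuisance error, and $\beta$ measures the smoothness of $\F$. When $\dF\asymp n^{-\beta/(2\beta+1)}$, its Corollary~4 deduces the oracle rate from the Donsker-type condition $\dG\vee\varepsilon=O(n^{-1/4})$.

Both results assume that $f$ and $g$ interact in the loss only through a product of Lipschitz factors. This excludes, for example, median and Huber regression of an adjusted outcome. We show that what is needed is smoothness of the loss on individual observations. The product form can be replaced by a Lipschitz derivative without changing the exponent in \eqref{eq:guide}. For $\beta>1/2$, every weaker H\"older condition gives a strictly worse exponent, which we identify (Theorems~\ref{thm:up} and~\ref{thm:low}). The population risk cannot reveal this difference: in our examples it is the same quadratic function for every loss.

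We then treat quantile-type losses one nuisance class at a time. The governing quantity is
\begin{equation}\label{eq:tau}
\tau_n(\G):=\sup_{0<\gamma\le1}\min\Bigl\{\gamma,\ \sqrt{\gamma\fat(\gamma,\G)/n}\Bigr\},
\end{equation}
where $\fat$ is the fat-shattering dimension. Under population curvature and a bounded conditional density, no in-sample estimator adds more than $\tau_n(\G)+n^{-1/2}$ to the error bound, up to logarithms (Theorem~\ref{thm:classup} and Corollary~\ref{cor:all}). Conversely, for the absolute loss and \emph{every} convex $\G$, least squares incurs error of order $\tau_n(\G)$ under some distribution, provided this exceeds the oracle rate and $\F$ contains an interval of constants (Theorem~\ref{thm:classlow}). One consequence is that the guide's Corollary~4 fails for the absolute loss on ordinary H\"older nuisance classes as soon as $\beta>1$.

\paragraph{Scope and limitations.}
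Our lower bounds concern ERM without sample splitting. They are not minimax bounds over all procedures. Their distributions depend on $n$, except in Theorem~\ref{thm:fixed}. Our upper bounds are centered at a fixed target and carry a population remainder, whereas \eqref{eq:guide} is centered at the minimizer of the estimated risk.

\paragraph{Earlier work.}
Sample-split guarantees are developed by \citet{fs}. For residual distributions and finite-dimensional parameters, it is known that nonsmooth criteria can be handled under stronger entropy conditions, which amount to $s>d$ for H\"older nuisances \citep{avk,clv}. Uniform deviations of order $n^{-s/(s+d)}$ over subgraphs of H\"older functions are also classical; see \citet{dudley}, who builds on work of Bakhvalov. A large supremum does not show that a particular estimator errs, however. Our lower bounds show that least squares selects a harmful function and that the harm reaches $\hat f_n$. For first stages with $k$ regressors, \citet{mammen} and \citet{cjm} find biases of order $k/n$, in residual distributions and smooth second stages respectively; Example~\ref{ex:hist} gives $(k/n)^{3/4}$ in our setting. The recent lower bounds of \citet{gu} and \citet{hu} concern a scalar coefficient and apply to all procedures, so they address a different obstruction. To our knowledge, the lower bounds below are new, as is the upper bound of Theorem~\ref{thm:classup} for general convex target classes.

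\paragraph{Organization.}
Section~2 gives the setup, and Section~3 the two reductions behind all the proofs. Section~4 treats rates in terms of critical radii. Section~5 treats individual nuisance classes. Cited tools and the remaining proofs are in the appendix.

\section{Preliminaries}

\subsection{Problem setup and notation}

The sample $Z_1,\dots,Z_n$ is i.i.d.\ from $P$, its empirical measure is $P_n$, and $\|\cdot\|$ is the $L^2(P)$ norm. Throughout, functions in $\F$ and $\G$ take values in $[-1,1]$, and $\F$ is convex. We fix $f_0\in\F$ and $g_0\in\G$, and write $R(f;g):=P\ell_g(\cdot,f)$. The estimator $\hat g\in\G$ may depend on the whole sample. We assume that minimizers exist and suprema are measurable.

With independent random signs $\epsilon_i$, let
\[
\Rad(\mathcal H,r):=E\sup_{h\in\mathcal H,\ \|h\|\le r}\frac1n\sum_{i=1}^n\epsilon_ih(Z_i).
\]
Let $\dF\ge n^{-1/2}$ and $\dG>0$ be any numbers satisfying
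\[
\Rad(\F-f_0,\dF)\le\dF^2,\qquad \Rad(\mathrm{star}(\G-\G),\dG)\le\dG^2,
\]
where $\mathrm{star}(\mathcal H):=\{th:h\in\mathcal H,\ 0\le t\le1\}$. Rescaling gives $\Rad(\F-f_0,r)\le r\dF$ for $r\ge\dF$, and $\Rad(\G-g_0,\varepsilon)\le\dG^2+\dG\varepsilon$ for $\varepsilon\ge0$. The upper bounds use the following condition at a given level $\eta\in(0,1)$.

\begin{itemize}
\item[\bf A1)] (Population curvature and nuisance accuracy.) There are constants $\kappa>0$ and $b,\varepsilon\ge0$ such that, with probability at least $1-\eta/2$, we have $\|\hat g-g_0\|\le\varepsilon$ and
\[
R(f;\hat g)-R(f_0;\hat g)\ge\kappa\|f-f_0\|^2-b^2\qquad\text{for all }f\in\F.
\]
\end{itemize}
The guide's strong convexity condition implies this display, with half its curvature constant, whenever $b^2\ge2\{R(f_0;\hat g)-\inf_{\F}R(\cdot\,;\hat g)\}$. Thus $b^2$ is a population remainder, which is also present under sample splitting.

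Our main target class is the periodic Sobolev ball $\F_\beta$, $\beta>1/2$, with covariate $X$ uniform on $[0,1]$. It consists of the real functions whose Fourier coefficients satisfy $\sum_k(1+|k|)^{2\beta}|\theta_k|^2\le c_\beta$, where $c_\beta>0$ is small enough that $\|f\|_\infty\le1$. One may take $\dF\asymp n^{-\beta/(2\beta+1)}$, and differences satisfy $\|h\|_\infty\lesssim\|h\|^{1-1/(2\beta)}$; see Appendix~A.2 of the guide.

\subsection{A benchmark model with an orthogonal risk}

Let $Z=(X,W,A,Y,V)$, with $f$ a function of $X$ and $g$ a function of $W$, and consider
\begin{equation}\label{eq:loss}
\ell_g(z,f)=\rho\{y-f(x)-a\,g(w)\}.
\end{equation}
We call this a \emph{benchmark loss} if $\rho$ is even and convex and its derivative $\psi$ equals $1$ on $(1,\infty)$. The absolute and Huber losses are examples. We call $P$ a \emph{benchmark distribution} if
\[
Y=f_0(X)+A\,g_0(W)+U,\qquad E[V\mid W]=g_0(W),
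\]
where $X,W,A,U$ are independent, $A$ is a uniform random sign, and $U$ is uniform on $[-5,5]$. By \emph{least squares} we mean $\hat g\in\arg\min_{g\in\G}P_n\{V-g(W)\}^2$. For convex $\G$, its fitted values are unique.

For a benchmark loss, the even function $t\mapsto E\rho(U-t)$ has second derivative $1/5$ on $(-4,4)$. Hence
\begin{equation}\label{eq:risk}
R(f;g)=R(f_0;g_0)+\tfrac1{10}\|f-f_0\|^2+\tfrac1{10}\|g-g_0\|^2 .
\end{equation}
So $f_0$ minimizes the risk for every $g$, and the curvature in A1 holds with $\kappa=1/10$ and $b=0$. Sample splitting attains the oracle rate with any nuisance estimator, by Theorem~\ref{thm:up} applied conditionally with $\G=\{\hat g\}$. The squared loss $\rho(t)=t^2/10$, which is product-structured, also satisfies \eqref{eq:risk}.

\section{Proof blueprint}

\subsection{Warm-up: why a kink amplifies overfitting}

The following is intuition only. Suppose $\G$ can move $M$ values independently by $\pm\gamma$, and that $W$ is uniform on the corresponding points. Such moves can shift a sample mean by about $\gamma\sqrt{M/n}$. A sample median reacts only to the roughly $n\gamma$ residuals within $\gamma$ of zero, but each of these can change its score by a constant. For $M\le n\gamma$, the possible shift is about $\sqrt{\gamma M/n}$, which is larger by the factor $\gamma^{-1/2}$. To make least squares produce this shift, we place the first-stage noise on exactly those observations.

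\subsection{Upper bounds: a fixed-point argument}

Put $m_{h,g}:=\ell_g(\cdot,f_0+h)-\ell_g(\cdot,f_0)$ and
\[
\Phi(r):=E\sup\{(P-P_n)m_{h,g}:\ h\in\F-f_0,\ \|h\|\le r,\ g\in\G,\ \|g-g_0\|\le\varepsilon\}.
\]
The next lemma is the guide's three-step recipe in the form we need.

\begin{lemma}[From local complexity to error]\label{lem:fp}
Assume A1 and that $|m_{h,g}|\le L|h|$ pointwise. If $\Phi(r)\le\kappa r^2/32$ for all $r\ge r_0$, then with probability at least $1-\eta$,
\[
\|\hat f_n-f_0\|^2\le C_{\kappa,L}\{r_0^2+b^2+n^{-1}\log(2/\eta)\}.
\]
\end{lemma}

\begin{proof}
For $j\ge0$, let $r_j':=2^jC\{r_0+b+\sqrt{\log(2/\eta)/n}\}$ with $C$ large. For each $j\ge1$, apply Talagrand's inequality (T1 in Appendix~\ref{app:tools}) at radius $r_j'$ with $x=\log(2/\eta)+j$. Outside an event of probability $\eta/2$, the supremum in the definition of $\Phi(r'_j)$ is at most $\kappa r_j'^2/8$ for all $j\ge1$. Let $h=\hat f_n-f_0$, so that $P_nm_{h,\hat g}\le0$. If $r'_{j-1}<\|h\|\le r'_j$, then on the event in A1,
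\[
\kappa r_j'^2/4-b^2\le(P-P_n)m_{h,\hat g}\le\kappa r_j'^2/8 .
\]
This is impossible for large $C$. Hence $\|h\|\le r_0'$.
\end{proof}

\subsection{Lower bounds: marking observations near the kink}

Choose a set $I$ with $p:=P(X\in I)>0$, sets $S_w=-S_w\subseteq[-1,1]$ of positive Lebesgue measure $|S_w|$, and an amplitude $\lambda>0$. Define
\begin{equation}\label{eq:mark}
D:=1\{X\in I,\ U\in S_W\},\qquad \xi:=-AD,\qquad V:=g_0(W)+\lambda\xi .
\end{equation}
This gives a benchmark distribution. We call observation $i$ \emph{marked} if $D_i=1$. Set
\[
\Psi_w(t):=E[\psi(U+t)\mid U\in S_w],\qquad
\Gamma_n:=\frac1n\sum_{i=1}^n\xi_i\,\Psi_{W_i}\{\hat g(W_i)-g_0(W_i)\}.
\]
The quantity $\Gamma_n$ is the bias that overfitting puts into the second-stage score.

\begin{lemma}[From score bias to error]\label{lem:bias}
Take a benchmark loss and the distribution \eqref{eq:mark}. Suppose the fitted values $\hat g(W_i)$ depend only on $(W_j,V_j)_{j\le n}$. Suppose $h_1\in\F-f_0$ satisfies $\sqrt p\,E[h_1(X)\mid X\in I]\ge\nu\|h_1\|$ for some $\nu\in(0,1]$. If $4000\,\dF/\nu\le\Delta\le\|h_1\|$, then
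\[
\Pr\{\|\hat f_n-f_0\|\ge\nu^2\Delta/88\}\ \ge\ \Pr\{\Gamma_n\ge\sqrt p\,\Delta\}-0.02 .
\]
\end{lemma}

\section{Rates via critical radii}

\subsection{An error bound without product structure}

\begin{itemize}
\item[\bf A2)] (Loss of order $q\in[0,1]$.) We have $\ell_g(z,f)=\varphi(z,f(z),g(z))$, where for all $z$ and all $u,u',v,v'\in[-1,1]$,
\begin{gather*}
|\varphi(z,u,v)-\varphi(z,u',v)|\le L|u-u'|,\\
|\varphi(z,u,v)-\varphi(z,u',v)-\varphi(z,u,v')+\varphi(z,u',v')|\le L|u-u'|^q\,|v-v'|.
\end{gather*}
\item[\bf A3)] (Interpolation.) For some $\alpha\in[0,1]$, $\|f-f_0\|_\infty\le c_\infty\|f-f_0\|^\alpha$ for all $f\in\F$.
\end{itemize}
Product-structured losses with bounded Lipschitz components have order $1$. The loss \eqref{eq:loss}, with $|a|\le1$, has order $q$ when $\rho'$ is bounded and $q$-H\"older. In particular, the Huber loss has order $1$ and the absolute loss has order $0$.

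\begin{theorem}[Error bound for losses of order $q$]\label{thm:up}
Assume A1--A3. With probability at least $1-\eta$,
\[
\|\hat f_n-f_0\|^2\le C\Bigl[\dF^2+\{\dG^2+\dG\varepsilon\}^{2/(2-q\alpha)}+b^2+\frac{\log(2/\eta)}n\Bigr],
\]
where $C$ depends only on $\kappa$, $L$ and $c_\infty$.
\end{theorem}

For $q=1$ and $\alpha=1-1/(2\beta)$, the exponent is $4\beta/(2\beta+1)$, as in \eqref{eq:guide}. For $q=0$ it is $1$, however smooth $\F$ may be.

\subsection{A matching lower bound}

\begin{theorem}[Sharpness for every $q$]\label{thm:low}
Fix $q\in[0,1]$ and $\beta>1/2$, and let $\F=\F_\beta$, $f_0=0$ and $\alpha=1-1/(2\beta)$. There are a benchmark loss of order $q$, equal to the absolute loss when $q=0$, and constants $c,C>0$ depending only on $(q,\beta)$, with the following property. Let $\delta\in(0,1]$ satisfy $\delta^{2/(2-q\alpha)}\ge Cn^{-\beta/(2\beta+1)}$. Then there are a convex class $\G$ and a benchmark distribution with $|V|\le1$ such that
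\[
\Rad(\G-\G,\infty)\le\delta^2,\qquad\sup_{g\in\G}\|g-g_0\|\le\delta,
\]
and, when $\hat g$ is the least-squares estimator,
\[
\Pr\bigl\{\|\hat f_n-f_0\|^2\ge c\,\delta^{4/(2-q\alpha)}\bigr\}\ge0.9 .
\]
\end{theorem}

Take $\F=\F_\beta$ and $b=0$. The two theorems show that the condition $\dG\vee\varepsilon\le\delta$ guarantees the oracle rate for all losses of order $q$ if and only if
\[
\delta\ \lesssim\ n^{-\frac14-\frac{(1-q)(2\beta-1)}{8\beta+4}} .
\]
This threshold moves from the guide's $n^{-1/4}$ at $q=1$ to the oracle rate itself at $q=0$.

\section{Quantile-type losses: rates for a given nuisance class}

The nuisance class in Theorem~\ref{thm:low} is built to be unfavorable. We now take the class as given.

\subsection{An upper bound via metric entropy}

\begin{itemize}
\item[\bf A4)] (Location loss with a bounded density.) The loss is \eqref{eq:loss} with $\rho$ convex and $1$-Lipschitz, $|A|\le1$, and $Y$ has a conditional density bounded by $K$ given $(X,W,A)$.
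\end{itemize}
This covers the pinball loss at every quantile level. It allows $A\equiv1$ and any dependence among the covariates. Let $H_n(\gamma)$ be the largest logarithmic $\gamma$-covering number of $\G$ in the maximum norm on $n$ points, with arbitrary centers. Define
\[
\bar\tau_n(\G):=\inf_{0<\gamma\le1}\Bigl\{\gamma+\int_\gamma^1\sqrt{\frac{H_n(t)}{nt}}\,dt\Bigr\}.
\]

\begin{theorem}[Additive error bound]\label{thm:classup}
Assume A1 and A4. With probability at least $1-\eta$,
\[
\|\hat f_n-f_0\|^2\le C_{\kappa,K}\Bigl[\dF^2+\bar\tau_n(\G)^2+b^2+\frac{\log(2/\eta)}n\Bigr].
\]
\end{theorem}

The bound needs neither interpolation for $\F$ nor consistency of $\hat g$, since one may take $\varepsilon=2$. Its proof adapts the chain rule of \citet{maurerchain} to random signs through the theorem of \citet{bl}; see \citet{chu} for an earlier combination of these two ideas.

\subsection{Least squares attains the worst case}

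The class $\G$ \emph{$\gamma$-shatters} $w_1,\dots,w_M$ if there are levels $c_1,\dots,c_M$ such that, for every sign vector $(\epsilon_j)$, some $g\in\G$ has $\epsilon_j\{g(w_j)-c_j\}\ge\gamma$ for all $j$. The supremum of such $M$ is $\fat(\gamma,\G)$.

\begin{theorem}[Lower bound for every convex nuisance class]\label{thm:classlow}
Use the absolute loss and fix any distribution of $X$. Suppose $\F$ contains the constants in $[0,c_0]$ for some $c_0>0$, and let $f_0=0$. There are $c,C>0$, depending only on $c_0$, with the following property. Let $\G$ be convex and $\gamma$-shatter $M\le n\gamma$ points, and suppose $\tau:=\sqrt{\gamma M/n}\ge C\dF$. Then there is a benchmark distribution with
\[
|V-g_0(W)|\le\sqrt{n\gamma/M},\qquad \Var(V\mid W)\le n\gamma^2/M,
\]
under which the least-squares estimator $\hat g$ gives $\Pr\{\|\hat f_n-f_0\|\ge c\tau\}\ge0.9$.
\end{theorem}

\begin{corollary}[Worst-case error]\label{cor:all}
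Let $\tau_n(\G)$ be as in \eqref{eq:tau}.
\begin{itemize}
\item[(i)] For every $\G$, we have $\bar\tau_n(\G)\lesssim\{\tau_n(\G)+n^{-1/2}\}\log^2(en)$.
\item[(ii)] Let the loss and $\F$ be as in Theorem~\ref{thm:classlow}. If $\G$ is convex and $\tau_n(\G)\ge C\dF$, then under some benchmark distribution least squares gives $\|\hat f_n-f_0\|\ge c\,\tau_n(\G)$ with probability at least $0.9$.
\end{itemize}
\end{corollary}

In the setting of (ii), no rule for choosing $\hat g\in\G$ has a worst-case error larger than that of least squares by more than a factor of order $\log^2(en)$. Part (ii) places no limit on the first-stage noise. In the examples below, that noise is bounded or has variance at most one.

\subsection{Illustrative examples}

\begin{corollary}[H\"older nuisances]\label{cor:holder}
Let $\G$ be the unit ball of $C^s([0,1]^d)$ and use the absolute loss. Consider the median of $\|\hat f_n-f_0\|$, in the worst case over benchmark distributions and estimators $\hat g\in\G$.
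\begin{itemize}
\item[(i)] For $\F=\F_\beta$, it is $O(n^{-\beta/(2\beta+1)})$ if $s/d\ge\beta/(\beta+1)$. Otherwise its order is exactly $n^{-s/(s+d)}$, which is larger.
\item[(ii)] For $\F$ the constants in $[-1,1]$, it is $O(n^{-1/2})$ if $s>d$. If $s<d$, its order is exactly $n^{-s/(s+d)}$.
\end{itemize}
Both lower bounds are attained by least squares with $|V|\le3$.
\end{corollary}

Take $\beta>1$ and $1/2<s/d<\beta/(\beta+1)$. Then $\G$ is Donsker, and both $\dG$ and the least-squares error can be bounded at the rate $n^{-s/(2s+d)}=o(n^{-1/4})$. Every hypothesis of the guide's Corollary~4 holds except the product structure, and its conclusion fails. The dividing value $\beta=1$ is not special to H\"older classes.

\begin{corollary}[Classes with a finite uniform entropy integral]\label{cor:donsker}
If
\[
\sup_Q\int_0^1\sqrt{\log N(t,\G,L^2(Q))}\,dt<\infty,
\]
with the supremum over discrete $Q$, then $\bar\tau_n(\G)=O(n^{-1/3}\log^2n)$. Under A1 with $b=0$ and A4, this condition therefore gives the oracle rate on $\F_\beta$ when $\beta<1$. It does not guarantee that rate for any $\beta>1$.
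\end{corollary}

\begin{example}[Histograms]\label{ex:hist}
Let $\G=[-1,1]^k$ consist of the bounded functions on $k$ cells, where $Cn^{1/3}\le k\le n$, and let $\F$ be the constants in $[-1,1]$. Apply Theorem~\ref{thm:classlow} with $M=k$ and $\gamma=\sqrt{k/n}$. The first-stage noise has conditional variance at most one, yet with probability at least $0.9$,
\[
|\hat f_n-f_0|\ge c\,(k/n)^{3/4}.
\]
So a root-$n$ rate that is uniform over such distributions requires $k=O(n^{1/3})$. For the squared loss, Theorem~\ref{thm:up} with $\dG\asymp\varepsilon\asymp\sqrt{k/n}$ gives error $O_p(n^{-1/2}+k/n)$, and $k=O(n^{1/2})$ is enough. The exponent $3/4$ is the one familiar from the remainder in the quantile representation of \citet{bahadur}.
\end{example}

The failure also occurs when nothing varies with $n$.

\begin{theorem}[A fixed distribution]\label{thm:fixed}
Fix $\sigma\in(1/2,1)$, and let $\G:=\{g:\ |g(j)|\le j^{-\sigma}\text{ for }j=1,2,\dots\}$. This class is convex and has a finite sup-norm entropy integral. Let $\F$ be the constants in $[-1,1]$ and use the absolute loss. There is a single benchmark distribution with $|V|\le1$ under which least squares gives, for some $c>0$ and all large $n$,
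\[
\Pr\bigl\{|\hat f_n-f_0|\ge c\,n^{-\sigma/(1+\sigma)}/\log^2n\bigr\}\ge0.9 .
\]
\end{theorem}

\section{Conclusion}

The guide's in-sample exponent does not depend on the product form of the loss, but it does depend on the Lipschitz derivative that this form supplies. With less smoothness, an orthogonal risk and an accurate least-squares nuisance in a Donsker class do not ensure the oracle rate, although sample splitting does.

Two questions are left open. We have not removed the logarithms in Corollary~\ref{cor:all}, and we do not settle the boundary cases $s=d$ in Corollary~\ref{cor:holder}(ii) and $\beta=1$ in Corollary~\ref{cor:donsker}. Also, our first stage regresses an auxiliary response whose noise depends on the residual $U$. The lower bounds say nothing about the special case in which both stages fit the same response.

\appendix

\section{Tools from empirical process theory}\label{app:tools}

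We use symmetrization, scalar contraction, and the Efron--Stein, bounded-differences and Sudakov--Fernique inequalities in their standard forms \citep{blm}. For bounded $\T\subset\mathbb R^n$, let $\mathsf b(\T):=E\sup_{t\in\T}\sum_i\epsilon_it_i$. Let $\mathsf g(\T)$ be the same average with standard Gaussian multipliers, and let $\rad(\T):=\sup_{t\in\T}\|t\|_2$. The constants in the following results are universal.

\begin{itemize}
\item[\bf T1)] \citep{bousquet} Suppose a class contains $0$ and its members $m$ are bounded by $B$ and have variance at most $v$. Then, with probability at least $1-e^{-x}$,
\[
\sup_m(P-P_n)m\le2E\sup_m(P-P_n)m+C\{\sqrt{vx/n}+Bx/n\}.
\]
\item[\bf T2)] \citep{maurervec} If $|\chi_i(t)-\chi_i(t')|\le|u_i(t)-u_i(t')|+|v_i(t)-v_i(t')|$ for all $i,t,t'$, then
\[
E\sup_t\sum_i\epsilon_i\chi_i(t)\le2E\sup_t\sum_i\epsilon_iu_i(t)+2E\sup_t\sum_i\epsilon_iv_i(t).
\]
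\item[\bf T3)] \citep[Chapter~2]{blm} Consider $N$ sums, each of independent terms bounded by $B$ in absolute value. If the terms are centered and each sum has variance at most $v$, the expected maximum is at most $C(\sqrt{v\log N}+B\log N)$. Consequently, if the terms are nonnegative and each sum has mean at most $\mu$, the expected maximum is at most $C(\mu+B\log N)$.
\item[\bf T4)] \citep{bl} There are sets $\T_1,\T_2$ with $\T\subseteq\T_1+\T_2$, $\sup_{t\in\T_1}\|t\|_1\le C\mathsf b(\T)$ and $\mathsf g(\T_2)\le C\mathsf b(\T)$.
\item[\bf T5)] \citep[Chapter~2]{tal} There are maps $\Pi_k:\T\to\T$, $k\ge0$, with at most $2^{2^k}$ values each, such that $\sup_{t\in\T}\sum_k2^{k/2}\|t-\Pi_kt\|_2\le C\mathsf g(\T)$.
\item[\bf T6)] \citep{alon} For $0<t\le1$, $H_n(t)\le C\{1+\fat(ct,\G)\}\log^2(en/t)$, where $0<c\le1$.
\end{itemize}

\section{Proofs of main results}

\subsection{Proof for Section 3}

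\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let $\mathcal A$ be the $\sigma$-field generated by $(W_i,V_i)_{i\le n}$. It determines $D_i$, $\xi_i$ and $x_i:=\hat g(W_i)-g_0(W_i)$, and the observations remain independent given $\mathcal A$. The function $\hat f_n-f_0$ minimizes
\[
L_n(h):=\frac1n\sum_i\bigl[\rho\{U_i-A_ix_i-h(X_i)\}-\rho(U_i-A_ix_i)\bigr]
\]
over $\F-f_0$. Let $\bar L_n(h):=E[L_n(h)\mid\mathcal A]$.

\paragraph{Step 1: the conditional mean.}
Write $\rho(y-u)-\rho(y)=-u\psi(y)+B(y,u)$. Convexity gives $B\ge0$. Since $\psi$ increases from $-1$ to $1$, Fubini's theorem gives $\int B(y,u)\,dy=u^2$.

For an unmarked observation, $A_i$ is conditionally a uniform sign independent of $(X_i,U_i)$. The conditional density of $(X_i,U_i)$ with respect to $P_X\otimes\mathrm{Leb}$ is even in its second argument. It is at most $1/8$, because $\Pr(D=0\mid W)\ge4/5$. So the linear term has conditional mean zero, and the remainder has conditional mean at most $\|h\|^2/8$.

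For a marked observation, $A_i=-\xi_i$. Conditionally, $X_i$ has law $P_X(\cdot\mid I)$, and $U_i$ is independent of it and uniform on $S_{W_i}$. Since $\Psi_w$ is odd, the linear term has conditional mean $-\xi_i\Psi_{W_i}(x_i)E[h\mid I]$. The remainder has conditional mean at most $\|h\|^2/(p|S_{W_i}|)$. Therefore
\begin{equation}\label{eq:sandwich}
0\le\bar L_n(h)+\Gamma_nE[h\mid I]\le K_n\|h\|^2,\qquad K_n:=\frac18+\frac1n\sum_i\frac{D_i}{p|S_{W_i}|}.
\end{equation}
The average in $K_n$ has mean $1/10$, so $K_n\le11$ with probability at least $0.99$.

\paragraph{Step 2: the fluctuation.}
Let $r:=\nu\Delta/22$, so that $\dF\le r\le\|h_1\|$. Apply symmetrization and contraction conditionally on $\mathcal A$, once for each sign, and then average over $\mathcal A$. This gives
\[
E\sup_{h\in\F-f_0,\ \|h\|\le r}|L_n(h)-\bar L_n(h)|\le4\Rad(\F-f_0,r)\le4r\dF.
\]
With probability at least $0.99$, the supremum is at most $400r\dF\le\nu\Delta r/10$.

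\paragraph{Step 3: comparison.}
Work on these two events, and suppose $\Lambda:=\Gamma_n/\sqrt p\ge\Delta$. The function $h_2:=rh_1/\|h_1\|$ lies in $\F-f_0$, and \eqref{eq:sandwich} gives
\[
\bar L_n(h_2)\le-\nu\Lambda r+11r^2\le-\nu\Lambda r/2 .
\]
If $\|h\|\le\nu r/4$, then $E[h\mid I]\le\|h\|/\sqrt p$ gives $\bar L_n(h)\ge-\nu\Lambda r/4$. The gap is at least $\nu\Delta r/4$, which exceeds twice the fluctuation. So $L_n(h)>L_n(h_2)$ for every such $h$ in $\F-f_0$, and $\|\hat f_n-f_0\|>\nu r/4=\nu^2\Delta/88$.
\end{proof}

\subsection{Proofs for Section 4}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
For $h,h'\in\F-f_0$ of norm at most $r$, A2 and A3 give
\[
|m_{h,g}-m_{h',g'}|\le L|h-h'|+L(c_\infty r^\alpha)^q|g-g'|.
\]
By symmetrization and T2, for $r\ge\dF$,
\[
\Phi(r)\le4Lr\dF+4Lc_\infty^qr^{q\alpha}(\dG^2+\dG\varepsilon).
\]
Since $q\alpha\le1$, Lemma~\ref{lem:fp} applies with $r_0=C\{\dF+(\dG^2+\dG\varepsilon)^{1/(2-q\alpha)}\}$.
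\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Constants in this proof depend only on $(q,\beta)$.

\paragraph{Step 1: the loss.}
For $q>0$ we use a Cantor construction. Start from $[-1,1]$, and repeatedly replace each interval by its two end subintervals of relative length $2^{-1/q}$. Let $\mu$ be the probability measure giving mass $2^{-k}$ to each interval of level $k$. Put $\psi(y):=2\mu((-\infty,y])-1$ and $\rho(y):=\int_0^y\psi$. This defines a benchmark loss.

With $\gamma=2^{-k/q}$, each level-$k$ interval has length $2\gamma$, and $\psi$ rises by $2\gamma^q$ across it. An interval of length at most $2\gamma$ meets at most three of them, so $\psi$ is $q$-H\"older. By symmetry, the value of $\psi$ at the right end of a level-$k$ interval exceeds its average over that interval by $\gamma^q$. Take every $S_w$ to be the union $S$ of the level-$k$ intervals. Since $\Psi_w(0)=0$,
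\begin{equation}\label{eq:cantor}
|S|=2\gamma^{1-q},\qquad\Psi_w(t)\ge\gamma^q\quad\text{for }t\ge2\gamma .
\end{equation}
For $q=0$, take the absolute loss and $S=[-\gamma,\gamma]$ with $\gamma=2^{-k}$. Then \eqref{eq:cantor} still holds.

\paragraph{Step 2: the nuisance class.}
Define $p$ by $p^\beta=\delta^{2/(2-q\alpha)}/16$, and let $I=[0,p]$. Let $\gamma$ be the largest of the above scales with $\gamma\le p^{\beta-1/2}/2$, so that $\gamma\asymp p^{\beta-1/2}$. Use \eqref{eq:mark} with $g_0=0$, $\lambda=1$, and $W$ uniform on $N=100n^2$ points. An observation is marked with probability $\pi=p\gamma^{1-q}/5$. Put
\[
\G:=\Bigl\{g\in[-1,1]^N:\ \sum_w|g(w)|\le4n\pi\gamma\Bigr\}.
\]
The largest multiplicity among the $W_i$ has mean at most $1+\binom n2/N\le2$. Hence
\[
\Rad(\G-\G,\infty)\le16\pi\gamma\le16\,p^{\beta(2-q\alpha)}\le\delta^2 .
\]
Also $\|g\|^2\le4n\pi\gamma/N\le\delta^2$ for every $g\in\G$.

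\paragraph{Step 3: the score bias.}
We have $n\pi\gtrsim np^{2\beta}$, which is large when $C$ is. So with probability at least $0.98$, the $W_i$ are distinct and the number $N_D$ of marks lies in $[n\pi/2,2n\pi]$. On this event, the fitted vector is the Euclidean projection of $(\xi_i)\in\{-1,0,1\}^n$ onto the intersection of the cube with the $\ell^1$-ball. By symmetry,
\[
\hat g(W_i)=\xi_i\min\{1,4n\pi\gamma/N_D\}.
\]
The minimum is at least $2\gamma$. Thus \eqref{eq:cantor} gives $\Gamma_n\ge\pi\gamma^q/2=p\gamma/10$, and $\Gamma_n/\sqrt p\gtrsim p^\beta$.

\paragraph{Step 4: conclusion.}
Fix a smooth, nonzero $\phi\ge0$ with support in $(0,1)$, and let $h_1(x):=c_1p^{\beta-1/2}\phi(x/p)$. Its Fourier coefficients are $c_1p^{\beta+1/2}\hat\phi(pk)$, and $\sum_k(1+|k|)^{2\beta}|\hat\phi(pk)|^2\lesssim p^{-2\beta-1}$ by the rapid decay of $\hat\phi$. So $h_1\in\F_\beta$ for small $c_1$. Moreover $\|h_1\|\asymp p^\beta$, and the hypothesis on $h_1$ in Lemma~\ref{lem:bias} holds with $\nu=\int\phi/(\int\phi^2)^{1/2}$. Apply the lemma with $\Delta$ a small multiple of $p^\beta$. The assumption on $\delta$ ensures that $\Delta\ge4000\,\dF/\nu$.
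\end{proof}

\subsection{Proofs for Section 5}

\begin{proof}[Proof of Theorem~\ref{thm:classup}]
Write $\bar\tau=\bar\tau_n(\G)$ and $\psi=\rho'$, and let $C$ denote constants depending only on $K$. Condition on $(X_i,W_i,A_i)_{i\le n}$ until the last step. The variables $Y_i':=Y_i-f_0(X_i)$ are then independent, with densities bounded by $K$. Write $g_i=g(W_i)$, and for $t\in\mathbb R^n$ define
\[
\Omega(t):=\sup_{g\in\G}\sum_i\epsilon_i\{\rho(Y_i'-t_i-A_ig_i)-\rho(Y_i'-A_ig_i)\}.
\]
Then $\Omega(0)=0$ and $|\Omega(t)-\Omega(t')|\le\|t-t'\|_1$.

\paragraph{Step 1: chaining over $\G$ for one increment.}
Fix $t\ne t'$. Let $v_i:=|t_i-t_i'|$ and
\[
d_i(x):=\rho(Y_i'-t_i-A_ix)-\rho(Y_i'-t_i'-A_ix),
\]
so that $|d_i|\le v_i$. We claim that
\begin{equation}\label{eq:one}
E\sup_{g\in\G}\sum_i\epsilon_id_i(g_i)\le C\sqrt n\,\bar\tau\,\|v\|_2 .
\end{equation}

Let $\omega_i(x,\gamma)$ be the oscillation of $d_i$ on $[x-\gamma,x+\gamma]$. Since $\psi$ is monotone, it is at most the integral of
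\[
\psi(Y_i'-u-A_ix+\gamma)-\psi(Y_i'-u-A_ix-\gamma)
\]
over $u$ between $t_i$ and $t_i'$. The total variation of $\psi$ is at most $2$, so the density bound gives
\begin{equation}\label{eq:osc}
\omega_i\le2v_i,\qquad E\omega_i\le4K\gamma v_i,\qquad E\omega_i^2\le8K\gamma v_i^2 .
\end{equation}

We chain with truncation, in the manner of \citet{oss}. Fix $J\ge0$, and let $\gamma_j=2^{-j}$ and $H_j=H_n(\gamma_j)$. Let $g^{(j)}$ be a nearest point to $(g_i)$ in a minimal $\gamma_j$-net, with $g^{(0)}=0$. Set $a_j:=\|v\|_2\sqrt{\gamma_j/H_j}$ for $0\le j\le J$, with $a_j=\infty$ if $H_j=0$, and set $a_{J+1}:=0$. These thresholds are nonincreasing. Discard the indices with $v_i=0$, and define $j(i)$ by $a_{j(i)+1}<v_i\le a_{j(i)}$. Then
\[
d_i(g_i)=d_i(0)+\sum_{j=1}^J1\{v_i\le a_j\}\bigl[d_i(g_i^{(j)})-d_i(g_i^{(j-1)})\bigr]+\bigl[d_i(g_i)-d_i(g_i^{(j(i))})\bigr].
\]
Multiply by $\epsilon_i$ and sum over $i$. The first term has mean zero.

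The links at level $j$ form at most $e^{2H_j}$ centered sums. Their terms are bounded by $2a_j$, and their variances by $C\gamma_j\|v\|_2^2$, using \eqref{eq:osc}. By T3, their expected maximum is at most $C\|v\|_2\sqrt{\gamma_jH_j}$. When $H_j=0$ there is only one sum, and this bound still holds.

The remainder terms with $j(i)=j$ total at most $\sum_{i:j(i)=j}\omega_i(g_i^{(j)},\gamma_j)$. By \eqref{eq:osc} and the second part of T3, the expected maximum of this sum over the net is at most
\[
C\gamma_j\sum_{i:j(i)=j}v_i+C\|v\|_2\sqrt{\gamma_jH_j}.
\]
For $j<J$, the sum of the $v_i$ is at most $\|v\|_2^2/a_{j+1}$, so the first term is at most $C\|v\|_2\sqrt{\gamma_{j+1}H_{j+1}}$. For $j=J$, the first term is at most $C\gamma_J\sqrt n\|v\|_2$.

The left side of \eqref{eq:one} is thus at most $C\|v\|_2(\sqrt n\gamma_J+\sum_{j=1}^J\sqrt{\gamma_jH_j})$. Given $\gamma\in(0,1]$, take the least $J$ with $\gamma_J\le4\gamma$. Then $\sum_{j=1}^J\sqrt{\gamma_jH_j}\le2\int_\gamma^1\sqrt{H_n(u)/u}\,du$, which proves \eqref{eq:one}.

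Now $\Omega(t)-\Omega(t')$ is at most the supremum in \eqref{eq:one}. That supremum changes by at most $2v_i$ when $(\epsilon_i,Y_i')$ is changed. The bounded-differences inequality gives
\begin{equation}\label{eq:inc}
\Pr\{\Omega(t)-\Omega(t')>\|t-t'\|_2(C\sqrt n\,\bar\tau+x)\}\le e^{-x^2/2},\qquad x\ge0 .
\end{equation}

\paragraph{Step 2: chaining over a set of vectors.}
Let $\T'\subset\mathbb R^n$ be bounded, with maps $\Pi_k$ from T5. Let $k_0\ge0$ be the least integer with $2^{k_0/2}\ge\sqrt n\,\bar\tau$. Join $0$ to $t\in\T'$ through $\Pi_{k_0}t,\Pi_{k_0+1}t,\dots$. At most $2^{2^{k+1}}$ links end at level $k$. Apply \eqref{eq:inc} to each of them with $x2^{k/2}$ in place of $x$, where $x\ge3$. Outside an event of probability $Ce^{-x^2/4}$, every link ending at level $k$ has increment at most $(C+x)2^{k/2}$ times its length. Summing along the chains and integrating over $x$ yields
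\begin{equation}\label{eq:chain}
E\sup_{\T'}\Omega\le C\{\mathsf g(\T')+(1+\sqrt n\,\bar\tau)\rad(\T')\}.
\end{equation}

\paragraph{Step 3: from Gaussian to Rademacher averages.}
Let
\[
\T:=\{(h(X_i))_{i\le n}:h\in\F-f_0,\ \|h\|\le r\}\subseteq[-2,2]^n.
\]
Decompose each $t\in\T$ as in T4, and clip the coordinates of its second component to $[-2,2]$. Call the result $t'$, and let $\T'$ be the set of these vectors. Clipping is a Euclidean contraction, so Sudakov--Fernique gives $\mathsf g(\T')\le C\mathsf b(\T)$. It also moves no coordinate away from $t$. Hence $\|t-t'\|_1\le C\mathsf b(\T)$, and $\|t-t'\|_2^2\le4\|t-t'\|_1$. By \eqref{eq:chain} and the $\ell^1$-Lipschitz property of $\Omega$,
\[
E\sup_{\T}\Omega\le C\bigl[\mathsf b(\T)+(1+\sqrt n\,\bar\tau)\{\rad(\T)+\mathsf b(\T)^{1/2}\}\bigr].
\]

\paragraph{Step 4: conclusion.}
Let $r\ge\dF$ and average over the covariates. We have $E\,\mathsf b(\T)\le nr\dF\le nr^2$. Symmetrization and contraction give $E\rad(\T)^2\le nr^2+8E\,\mathsf b(\T)\le9nr^2$. Symmetrizing $\Phi$ and using $\dF\ge n^{-1/2}$, we obtain
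\[
\Phi(r)\le\frac2nE\sup_\T\Omega\le Cr(\dF+\bar\tau).
\]
Lemma~\ref{lem:fp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classlow}]
Let $w_1,\dots,w_M$ be shattered with levels $(c_j)$. The convex hull of the $2^M$ shattering vectors has support function at least $\sum_j(c_jy_j+\gamma|y_j|)$. It therefore contains the cube $(c_j)+[-\gamma,\gamma]^M$. Choose $g_0\in\G$ with $g_0(w_j)=c_j$, and let $W$ be uniform on these points. Use \eqref{eq:mark} with $I$ the whole space, $S_w=[-\gamma,\gamma]$ and $\lambda=\theta\gamma/\tau$. Here $\theta\in(0,1)$ is a universal constant chosen below. The marking probability is $\pi=\gamma/5$, and the stated bounds on the noise follow.

\paragraph{Step 1: two likely events.}
Let $n_j:=\#\{i:W_i=w_j\}$ and $\zeta_j:=\sum_{i:W_i=w_j}\xi_i$. With $\mu:=n\pi/M\ge1/5$, we have $E\zeta_j^2=\mu$ and $E\zeta_j^4\le3\mu^2+\mu\le8\mu^2$. H\"older's inequality gives $E|\zeta_j|\ge\sqrt{\mu/8}$, so $E\|\zeta\|_1\ge n\tau/\sqrt{40}$.

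Deleting observation $i$ changes $\|\zeta\|_1$ by at most $D_i$. By Efron--Stein, $\Var\|\zeta\|_1\le n\pi=(n\tau)^2/(5M)$. Also $M\ge n\tau^2\ge C^2$. For large $C$, Chebyshev's inequality shows that, with probability at least $0.99$,
\begin{equation}\label{eq:e1}
\|\zeta\|_1\ge n\tau/8 .
\end{equation}

Next let $\Xi:=\sum_{j:n_j>0}\zeta_j^4/n_j^3$. We have $E[\zeta_j^4\mid n_j]\le3n_j^2\pi^2+n_j\pi$. For $k\ge1$, we have $1/k\le2/(k+1)$ and $1/k^2\le6/\{(k+1)(k+2)\}$. These give the binomial bounds $E[n_j^{-1};n_j>0]\le2M/n$ and $E[n_j^{-2};n_j>0]\le6M^2/n^2$. Using $M\le n\gamma$, we get $E\,\Xi\le2\gamma^2M^2/n=2n\tau^4$. So with probability at least $0.99$,
\begin{equation}\label{eq:e2}
\Xi\le200\,n\tau^4 .
\end{equation}

\paragraph{Step 2: the least-squares fit.}
Work on \eqref{eq:e1} and \eqref{eq:e2}. Let
\[
x_j:=\hat g(w_j)-c_j,\qquad T:=\sum_j\zeta_jx_j,\qquad Q:=\sum_jn_jx_j^2.
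\]
Least squares maximizes $2\lambda T-Q$. Comparison with the feasible vector $(\theta\gamma/8)\,\mathrm{sign}(\zeta)$ gives $2\lambda T-Q\ge n\theta^2\gamma^2/64$. Hence
\[
T\ge n\theta\gamma\tau/128,\qquad Q\le2\lambda T .
\]
Two applications of Cauchy--Schwarz give $T\le Q^{1/2}(n\Xi)^{1/4}$. It follows that
\[
Q\le4\lambda^2(n\Xi)^{1/2}\le57\,n\theta^2\gamma^2 .
\]

\paragraph{Step 3: the score bias.}
Here $\Psi_w(x)$ equals $x/\gamma$ clipped to $[-1,1]$, so $|\Psi_w(x)-x/\gamma|\le|x/\gamma|^{3/2}$. By H\"older's inequality,
\[
n\Gamma_n\ \ge\ \frac T\gamma-\gamma^{-3/2}\sum_j|\zeta_j||x_j|^{3/2}
\ \ge\ \frac T\gamma-\gamma^{-3/2}\,\Xi^{1/4}Q^{3/4}
\ \ge\ n\tau\Bigl(\frac\theta{128}-80\,\theta^{3/2}\Bigr).
\]
Choose $\theta$ so small that the last bracket is at least $\theta/256$. Then $\Gamma_n\ge\theta\tau/256$ with probability at least $0.98$. Apply Lemma~\ref{lem:bias} with $h_1\equiv c_0$, $p=\nu=1$ and $\Delta=\min\{c_0,\theta/256\}\,\tau$, noting that $\tau\le\gamma\le1$.
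\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Write $\tau_n=\tau_n(\G)$. For (i), take $c$ from T6 and let $\gamma:=\max\{\tau_n/c,n^{-1/2}\}$. We may assume $\gamma<1$, since $\bar\tau_n\le1$. For $\gamma<t\le1$, the definition of $\tau_n$ gives $ct\fat(ct,\G)\le n\tau_n^2$. By T6,
\[
\sqrt{H_n(t)/(nt)}\lesssim\{\tau_n/t+(nt)^{-1/2}\}\log(en).
\]
Integrating over $(\gamma,1]$ proves (i).

For (ii), choose $\gamma$ at which the minimum in \eqref{eq:tau} is at least $\tau_n/2$. Then $n\gamma\ge1$ when $C\ge2$. With $M:=\min\{\fat(\gamma,\G),\lfloor n\gamma\rfloor\}$, we have $\sqrt{\gamma M/n}\ge\tau_n/3$, and Theorem~\ref{thm:classlow} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
We have $H_n(t)\lesssim t^{-d/s}$ \citep[Theorem~2.7.1]{vw}. Hence $\bar\tau_n$ is $O(n^{-s/(s+d)})$ for $s<d$, $O(n^{-1/2}\log n)$ for $s=d$, and $O(n^{-1/2})$ for $s>d$. The inequality $s/(s+d)\ge\beta/(2\beta+1)$ is equivalent to $s/d\ge\beta/(\beta+1)$. For the constants one may take $\dF=n^{-1/2}$. Theorem~\ref{thm:classup} now gives all the upper bounds.

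Sums of disjoint smooth bumps with arbitrary signs show that $\fat(\gamma,\G)\gtrsim\gamma^{-d/s}$ for small $\gamma$. So if $\gamma=c\,n^{-s/(s+d)}$ with $c$ small, then $\G$ $\gamma$-shatters $M=\lfloor n\gamma\rfloor$ points. In the stated ranges $\gamma/\dF\to\infty$. For large $n$, Theorem~\ref{thm:classlow} gives the lower bounds, with $|V-g_0(W)|\le\sqrt2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:donsker}]
Let $Q$ be uniform on a $\gamma$-shattered set of size $M$. The Varshamov--Gilbert bound gives at least $e^{M/8}$ sign vectors that differ pairwise in at least $M/4$ places. The corresponding functions are $\gamma$-separated in $L^2(Q)$. So the entropy integral is at least a constant times $\gamma\sqrt M$. Thus $\fat(\gamma,\G)=O(\gamma^{-2})$ and $\tau_n(\G)=O(n^{-1/3})$, and Corollary~\ref{cor:all}(i) bounds $\bar\tau_n(\G)$.

For $\beta<1$ we have $\beta/(2\beta+1)<1/3$, so Theorem~\ref{thm:classup} gives the oracle rate. For $\beta>1$, Corollary~\ref{cor:holder} with $1/2<s/d<\beta/(\beta+1)$ gives a counterexample.
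\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Write $\gamma_j=j^{-\sigma}$. The sup-norm entropy of $\G$ at scale $t$ is at most $\sum_{j\le t^{-1/\sigma}}\log(2\gamma_j/t)\lesssim t^{-1/\sigma}$. Its square root is integrable because $\sigma>1/2$.

Let $p_j:=\Pr(W=j)$ be proportional to $1/\{j\log^2(ej)\}$. Use \eqref{eq:mark} with $f_0=g_0=0$, $\lambda=1$, $I$ the whole space and $S_j=[-\gamma_j,\gamma_j]$. Define $n_j$ and $\zeta_j$ as in the proof of Theorem~\ref{thm:classlow}. For $n_j>0$, the least-squares value $\hat g(j)$ is $\zeta_j/n_j$ clipped to $[-\gamma_j,\gamma_j]$. Therefore
\[
n\Gamma_n=\sum_{j:n_j>0}|\zeta_j|\min\{1,|\zeta_j|/(n_j\gamma_j)\},
\]
and every term is nonnegative.

Let $J:=\lceil(n/\log^2n)^{1/(1+\sigma)}\rceil$. For $J<j\le2J$, we have $np_j\gamma_j\asymp1$. Let $N_1$ count the cells in this range that contain exactly one marked observation. Then $EN_1\gtrsim J$. By Efron--Stein, $\Var N_1$ is at most the expected number of marks in the range, which is $O(J)$. Chebyshev's and Markov's inequalities show that, for large $n$ and with probability at least $0.98$,
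\[
N_1\gtrsim J\qquad\text{and}\qquad\sum_{J<j\le2J}n_j\gamma_j\lesssim J .
\]
Each cell counted by $N_1$ contributes at least $1/(1+n_j\gamma_j)$ to $n\Gamma_n$. By Cauchy--Schwarz,
\[
n\Gamma_n\ge\frac{N_1^2}{J+\sum_{J<j\le2J}n_j\gamma_j}\gtrsim J .
\]
Finally, $J/n\ge n^{-\sigma/(1+\sigma)}/\log^2n$, which is of larger order than $\dF=n^{-1/2}$ because $\sigma<1$. Lemma~\ref{lem:bias}, with $h_1\equiv1$ and $\Delta$ a small multiple of $J/n$, completes the proof.
\end{proof}

\end{document}
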